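# A Short Proof of the Asymptotic Properties of Orthogonal Huber Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orthogonal Huber random forest estimates heterogeneous treatment effects under high-dimensional confounding and heavy-tailed noise. Its asymptotic theory, due to Qiu et al. (2026), uses chaining, stochastic equicontinuity and the forest central limit theorem of Wager and Athey. We give an elementary proof that uses none of these. An exact secant identity for the Huber score, together with one dominating function, yields consistency, the $L_p$ bound and asymptotic linearity. The required facts about forests are proved directly. The argument removes a logarithm from the $L_p$ bound and accounts for the variance caused by using finitely many trees. It also makes explicit two conditions on which the original proof relies, one on the target point and one on the size of the variance. Counterexamples show that neither can be omitted.

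## 1 Introduction

Treatment effects often vary between individuals, and observational studies of this variation must cope with many confounders and with extreme outcomes. Qiu et al. (2026) introduced the orthogonal Huber random forest (OHRF) for this purpose. Their main result, Theorem 1, asserts consistency, an $L_p$ error bound and asymptotic normality. A proof faces three difficulties. First, the forest weights depend on the data. Second, the Huber score has kinks. Third, the score contains estimated nuisance parameters.

Wager and Athey (2018) proved asymptotic normality for honest regression forests with uniform covariates. Athey et al. (2019) extended the theory to estimating equations, and Oprescu et al. (2019) added orthogonal nuisance estimation. Khosravi et al. (2019) used strong convexity to obtain rates, under a bracketing condition. Peng et al. (2022) treated finitely many trees. More recent work includes simultaneous inference (Ritzwoller and Syrgkanis, 2026) and consistency of honest trees (Bladt and Lemvig, 2026).

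The proof of Qiu et al. follows Oprescu et al. It uses two chaining arguments, a separate consistency argument, a second-order expansion of the population moment and a stochastic equicontinuity bound. It also imports the leaf diameter bound and the central limit theorem of Wager and Athey.

In this paper, we write the weighted score exactly as $S(t)=S(0)-G(t)t$. Near the truth, an observation changes its slope only if its error lies close to a kink. Hence one nonnegative function controls $G(t)$ on a whole ball. A ball of fixed radius gives consistency and the $L_p$ bound together, and a ball of radius of order $\sqrt{s/n}$ gives the linear expansion. Only forest averages of single functions have to be estimated.

The ingredients have a history. Convexity as a substitute for empirical process theory is the theme of Hjort and Pollard (1993), and Sun et al. (2020) obtain curvature from observations in the quadratic part of the Huber loss. Counting splits along a branch goes back to Meinshausen (2006) and Wager and Athey. Our variance lower bound combines the potential nearest neighbors of Lin and Jeon (2006) with a second-moment argument, as in Wager and Athey and in Khosravi et al. We treat the finite forest by conditioning, as Janson (1984) did for incomplete U-statistics.

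Section 2 defines the estimator. Section 3 states the theorem and compares it with the printed version, which needs two qualifications. Section 4 concludes. All proofs are in the Supplementary Material below.

## 2 Methods

### 2.1 Model setup

The observations $Z_i=(Y_i,T_i,X_i,W_i)$, $1\le i\le n$, are independent copies of $Z$, where
$$
Y=\theta_0(X)^\top T+\beta_0(X)^\top W+\epsilon,\qquad T=\ell_0(X)^\top W+\eta,\qquad X\in[0,1]^d .
$$
With $\nu_0=\ell_0\theta_0+\beta_0$, we have $Y=\nu_0(X)^\top W+\theta_0(X)^\top\eta+\epsilon$. The dimension $d_W$ of $W$ may grow with $n$. The law of $(X,\eta,\epsilon)$ and all constants are fixed. We fix a target point $x$ and abbreviate $\theta_0(x)$ to $\theta_0$.

We write $|\cdot|$ for the Euclidean or operator norm and $\|\cdot\|_q$ for the $L_q$ norm. The symbol $\lesssim$ hides a constant that does not depend on $n$.

### 2.2 Forest weights and the Huber estimator

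Each of $B$ trees is grown on an independently drawn subsample of size $s$, where $s\to\infty$ and
$$
r:=\sqrt{s/n}\to0 .
$$
A tree spreads unit weight equally over its estimation points in the leaf containing $x$. Averaging over trees gives weights $a_i$, and we write $\mathbb Fg=\sum_i a_ig(Z_i)$.

A separate, independent sample provides estimates $\hat h=(\hat\nu,\hat\ell)$ of $(\nu_0(x),\ell_0(x))$. For a fixed $\delta>0$, let $\phi(z)=\max\{-\delta,\min(z,\delta)\}$. Put
$$
V=T-\hat\ell^\top W,\qquad S(t)=\mathbb F\big[\phi\{Y-\hat\nu^\top W-(\theta_0+t)^\top V\}\,V\big].
$$
The OHRF estimator $\hat\theta$ minimizes $|S(\theta-\theta_0)|$ over a compact set $\Theta$ containing $\theta_0$.

## 3 Theoretical Properties

The trees are honest, $0.2$-balanced and $\pi$-random-split, with bounded leaves (Specification 1 in Section S.1). Define
$$
\alpha=\frac{\log5}{\pi\log(5/4)},\qquad M(X)=E\big[I(|\epsilon|\le\delta)\eta\eta^\top\mid X\big],\qquad \Sigma(X)=E\big[\phi(\epsilon)^2\eta\eta^\top\mid X\big].
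$$

**Assumption 1.** The density of $X$ is bounded away from zero and infinity, and $\theta_0(\cdot)$ is Lipschitz.

**Assumption 2.** Given $(X,W,T)$, the error $\epsilon$ is symmetric, with a uniformly bounded density in fixed neighborhoods of $\pm\delta$. Given $(X,W)$, the vector $\eta$ is centered, uniformly sub-Gaussian and independent of $\epsilon$. Moreover, $M(\cdot)\succeq\varpi I$ for some $\varpi>0$.

**Assumption 3.** Let $\mathcal E^2=|\hat\nu-\nu_0(x)|_*^2+|\hat\ell-\ell_0(x)|_*^2$, where $|\cdot|_*$ is a norm on $\mathbb R^{d_W}$, summed over columns for matrices. For some fixed $p\ge1$, $\|\mathcal E^2\|_p=o(r)$.

**Assumption 4.** (a) The maps $\nu_0$ and $\ell_0$ are Lipschitz for $|\cdot|_*$, and $E(|z^\top W|^q\mid X)\le C_q|z|_*^q$ for all $z$ and all $q\ge1$. (b) The maps $M$ and $\Sigma$ are continuous, and either $\hat\theta$ is an exact root or $\theta_0$ is interior to $\Theta$.

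Assumptions 1–3 are those of Qiu et al., with the density and curvature conditions read as their proofs use them. We do not need their moment condition on $\epsilon$ or their tail bound for $\mathcal E$.

Assumption 4 collects standing conditions from their supplement, in weaker form. Their Lemma S.4 takes the residuals to be pointwise Lipschitz in the nuisance parameter, and (a) asks for this only in moments. It holds for the Euclidean norm when $W$ is conditionally sub-Gaussian. It also holds for bounded $W$ and the $\ell_1$ norm, which is the norm their first-stage theorem controls. In place of (b), they use an exact root and Lipschitz conditional means and variances of the score. We need (b) only for normality.

Call $x$ *regular* if $P(X\in A)/\operatorname{vol}(A)$ converges as the diameter of a box $A$, with $x\in A\subset[0,1]^d$, tends to zero. Every continuity point of the density is regular. For any bounded density, almost every point is regular (Jessen et al., 1935).

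**Theorem 1.** *Suppose that Assumptions 1–4 hold and $B\gtrsim n/s$.*

**(i) Consistency.** *For every $x$, $|\hat\theta-\theta_0|=o_p(1)$.*

**(ii) $L_p$ error bound.** *For every regular $x$,*
$$
\|\hat\theta-\theta_0\|_p=O\big(s^{-1/(2\alpha d)}+\sqrt{s/n}\big).
$$

**(iii) Asymptotic normality.** *Let $x$ be regular, and let $s^{-1/(2\alpha d)}=o\{(s/n)^{1/2-\varepsilon}\}$ for every $\varepsilon>0$. Let $b$ satisfy $b^\top M(x)^{-1}\Sigma(x')M(x)^{-1}b>0$ for all $x'$. Then the sequence $\sigma_n$ defined in (S.8) satisfies*
$$
\frac1B+\frac{s}{n\log^d s}\lesssim\sigma_n^2\lesssim\frac sn, \tag{1}
$$
*and $\sigma_n^{-1}b^\top(\hat\theta-\theta_0)\to_d N(0,1)$ provided that*
$$
\mathcal E^2+s/n=o_p(\sigma_n). \tag{2}
$$

Part (ii) implies the original bound, which has the extra term $\sqrt{s\log(n/s)/n}$. The upper bound in (1) is the original bound on $\sigma_n$, since the polylogarithmic factor there may be constant.

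Two qualifications are absent from the printed statement, although its proof relies on them.

The first is regularity of $x$. The original proof applies a diameter bound that Wager and Athey established for uniform covariates, where every point is regular.

The second is (2). Step 3 of the original proof of normality takes for granted that $\sigma_n\asymp\sqrt{s/n}$, and then (2) follows from Assumption 3. By (1), this is the case when $B\asymp n/s$. For arbitrary $B$, it suffices that $\mathcal E^2+r^2=o_p(r/\log^{d/2}s)$. Their first-stage rate for $k$-sparse nuisances is $\mathcal E^2=O_p(r^2k^2\log d_W)$. With that rate, (2) holds whenever $s\le n^{1-c}$ and $k^2\log d_W\le(n/s)^{1/2-c}$ for some $c>0$.

Without these qualifications the statement is false.

**Proposition 1.** *There are examples, satisfying Specification 1 and all the other hypotheses of Theorem 1, in which:*

*(a) condition (2) fails, and no scaling of $\hat\theta-\theta_0$ converges to $N(0,1)$;*

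*(b) $x$ is not regular, and both the original $L_p$ bound and asymptotic normality fail.*

*Both examples also satisfy Assumptions 1–3 of Qiu et al. as printed.*

## 4 Discussion

The proof uses little about the Huber score beyond its being odd, monotone and piecewise linear. It also gives the explicit expansion (S.6). Like the original proof, it uses no property of the splitting rule beyond Specification 1. The counterexamples use median splits. We do not know whether the particular splitting criterion of OHRF can produce the same behavior.

---

# Supplementary Material

Sections S.1 and S.2 prove Theorem 1. Section S.3 proves Proposition 1 and is not needed for the theorem.

## S.1 Forest Construction

**Specification 1.** Each tree has its own internal randomness $\omega$, which includes a random ordering of its subsample.

1. *Honesty.* The subsample is divided at random into $\mathcal J_1$ and $\mathcal J_2$, with $|\mathcal J_2|=m\asymp s$. Only points of $\mathcal J_2$ receive weight, and the splits depend on them only through their covariates $X_i$.
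2. *Balance.* Splits are parallel to the axes. Each child keeps at least a fraction $0.2$ of its parent's points from $\mathcal J_2$.
3. *Leaf size.* Each leaf holds between $n_{\rm leaf}$ and $2n_{\rm leaf}-1$ points of $\mathcal J_2$, where $n_{\rm leaf}\ge1$ is fixed.
4. *Random splits.* Given the divided subsample and the earlier splits, each coordinate is chosen with probability at least $\pi/d$, where $0<\pi\le1$.

Let $w_1,\dots,w_s$ be the weights of a tree grown on $Z_1,\dots,Z_s$. By honesty, $w_i$ depends on $Z_i$ only through $X_i$. We may therefore define $K(X_1)=sE(w_1\mid Z_1)$. Then $0\le K\le s$, and by exchangeability $EK=1$ and
$$
E\,\mathbb Fg=E\{K(X)g(Z)\}=:Qg .
$$
Thus $Q$ is a probability law with the original conditional distribution of $Z$ given $X$. Put $\rho=Q|X-x|$.

**Lemma 1.** *(a) $\rho\to0$. (b) If $x$ is regular, then $\rho\lesssim s^{-2/(3\alpha d)}$. (c) $EK^2\gtrsim s/\log^ds$.*

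*Proof.* **Step 1: Counting points in boxes.** Let $N(A)$ count the points of $\mathcal J_2$ in $A$, and let $P(A)=P(X\in A)$. With probability at least $1-1/m$,
$$
|N(A)-mP(A)|\lesssim\sqrt{mP(A)\log m}+\log m\quad\text{for all boxes }A. \tag{S.1}
$$
Indeed, Bernstein's inequality and a union bound give this for the at most $(m+1)^{2d}$ boxes with corners in $m^{-1}\mathbb Z^d$. Every box lies between two such boxes, the inner one possibly empty, whose probabilities differ by $O(1/m)$.

**Step 2: Diameter of the leaf.** Condition on a divided subsample satisfying (S.1). Let $A_j$ be the cell containing $x$ after $j$ splits, for $j\le j_*=\lfloor0.9\log_5m\rfloor$. Balance gives $N(A_j)\ge m^{0.1}$. Hence, for large $m$, these splits all occur, and (S.1) gives $P(A_{j+1})\le0.81P(A_j)$ for $j<j_*$.

By the density bounds, each split therefore removes at least a fixed fraction of the side it cuts. For any $\varepsilon>0$, a bounded number of cuts in every coordinate thus makes the diameter at most $\varepsilon$. If $n_j$ counts the cuts in a given coordinate among the first $j$ splits, then $E2^{-n_j}\le(1-\pi/(2d))^j$. Markov's inequality yields
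$$
\Pr(\operatorname{diam}A_j>\varepsilon)\le C_\varepsilon\Big(1-\frac{\pi}{2d}\Big)^j .
$$
Taking $j=j_*$ proves (a).

If $x$ is regular, choose $\varepsilon$ so that $\operatorname{diam}A_j\le\varepsilon$ implies $\operatorname{vol}(A_{j+1})\le\frac56\operatorname{vol}(A_j)$. The sum $l_j$ of the side lengths of $A_j$ then satisfies
$$
El_{j+1}\le\Big(1-\frac{\pi}{6d}\Big)El_j+C\Big(1-\frac{\pi}{2d}\Big)^j .
$$
Hence $El_{j_*}\lesssim(1-\pi/(6d))^{j_*}\lesssim m^{-0.15\pi/(d\log5)}$. Failure of (S.1) adds $O(1/m)$ to $\rho$. Since $0.15>\frac23\log\frac54$, part (b) follows.

**Step 3: Volume of the leaf.** Under (S.1), the leaf has volume at most $z=C\log m/m$. It is therefore contained in
$$
A=\Big\{x'\in[0,1]^d:\prod_k|x'_k-x_k|\le z\Big\},\qquad P(A)\lesssim z\log^{d-1}(1/z).
$$
By Cauchy–Schwarz, $(1-1/m)^2\le Q(X\in A)^2\le P(A)\,EK^2$, which proves (c). ∎

## S.2 Proofs for Treatment Effect Estimation

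We repeatedly use the following moment bound, proved in Lemma 3. For $q\ge2$ and any nonrandom function $g$ with values in a space of fixed dimension,
$$
\|(\mathbb F-Q)g\|_q\lesssim r\,(Q|g|^q)^{1/q}. \tag{S.2}
$$

### S.2.1 Properties of the orthogonal score

Write the residual $Y-\hat\nu^\top W-\theta_0^\top V$ as $\epsilon+u$, and let $\phi'(z)=I(|z|\le\delta)$. The fundamental theorem of calculus gives the exact identity
$$
S(t)=S(0)-G(t)t,\qquad G(t)=\mathbb F(c_tVV^\top),\qquad c_t=\int_0^1\phi'(\epsilon+u-\lambda t^\top V)\,d\lambda. \tag{S.3}
$$
Put $J=\phi'(\epsilon)$ and $M_n=Q(J\eta\eta^\top)=QM(X)$, so that $M_n\succeq\varpi I$.

**Lemma 2.** *Condition on $\hat h$, and suppose $\mathcal E\le1$. For $q\ge2$, the following hold with constants independent of $\hat h$ and $a$.*

*(a) $\|S(0)\|_q\lesssim r+\rho+\mathcal E^2$ and $\|S(0)-\mathbb F\{\phi(\epsilon)\eta\}\|_2\lesssim r^2+\rho+\mathcal E^2$.*

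*(b) For $0<a\le1$, there is a random variable $R_a$ with $\|R_a\|_q\lesssim r$ and*
$$
\sup_{|t|\le a}|G(t)-M_n|\le C_0(a+\rho+\mathcal E)+R_a .
$$

*Proof.* The model gives $V=\eta+v$ and $u=u_0+\{\theta_0(X)-\theta_0\}^\top\eta$, where
$$
v=\{\ell_0(X)-\hat\ell\}^\top W,\qquad u_0=\{\nu_0(X)-\hat\nu\}^\top W-\theta_0^\top v
$$
depend only on $(X,W)$. Given $X$, all $L_q$ norms of $u_0$, $u$ and $v$ are $O(\mathcal E+|X-x|)$, and those of $V$ are $O(1)$.

Let $\Lambda=\big||\epsilon|-\delta\big|$ be the distance from $\epsilon$ to the nearest kink. Then
$$
\phi'(\epsilon+z)=J\ \text{ if }|z|<\Lambda,\qquad \Pr(\Lambda\le z\mid X,W,T)\lesssim z\ \text{ for all }z\ge0. \tag{S.4}
$$
The second statement follows from the density bound for small $z$ and is trivial otherwise. Note that $u$ and $V$ are functions of $(X,W,T)$.

(a) Decompose $\zeta=\phi(\epsilon+u)V-\phi(\epsilon)\eta$ as
$$
\zeta=\phi(\epsilon)v+Ju_0\eta+J\{u_0v+(u-u_0)V\}+\{\phi(\epsilon+u)-\phi(\epsilon)-Ju\}V .
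$$
Given $X$, the first term is centered because $\epsilon$ is symmetric. The second is centered because $\eta$ is centered and independent of $\epsilon$ given $(X,W)$. The third has mean $O(\mathcal E^2+|X-x|)$. So does the fourth, by (S.4), because its norm is at most $|u||V|I(\Lambda\le|u|)$. Thus $|Q\zeta|\lesssim\mathcal E^2+\rho$.

Since $Q\{\phi(\epsilon)\eta\}=0$, applying (S.2) to $\phi(\epsilon+u)V$ proves the first bound. Also $|\zeta|\le|u||V|+|\phi(\epsilon)||v|$, so $Q|\zeta|^2\lesssim\mathcal E^2+\rho$. Applying (S.2) to $\zeta$ gives $\|\mathbb F\zeta\|_2\lesssim\mathcal E^2+\rho+r(\mathcal E^2+\rho)^{1/2}$, which proves the second.

(b) By (S.4), for all $|t|\le a$,
$$
|c_tVV^\top-J\eta\eta^\top|\le\Gamma_a:=|V|^2I(\Lambda\le|u|+a|V|)+|VV^\top-\eta\eta^\top|,
$$
and $Q\Gamma_a\le C_0(a+\rho+\mathcal E)$. The weights are nonnegative, so we may take
$$
R_a=|(\mathbb F-Q)\Gamma_a|+|(\mathbb F-Q)(J\eta\eta^\top)|
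$$
and apply (S.2). ∎

### S.2.2 Proof of the main result

Write $\hat t=\hat\theta-\theta_0$.

**Proof of Theorem 1 (i) and (ii).** Fix $a\in(0,1]$ with $3C_0a\le\varpi/4$, and take $n$ so large that $\rho\le a$. Let $\Omega=\{\mathcal E\le a,\ R_a\le\varpi/4\}$. Markov's inequality gives
$$
\Pr(\Omega^c)^{1/p}\lesssim\|\mathcal E^2\|_p+r .
$$

On $\Omega$, Lemma 2(b) gives $G(t)\succeq(\varpi/2)I$ for $|t|\le a$. For $|t|>a$, restricting the integral in (S.3) to $\lambda\le a/|t|$ gives $G(t)\succeq(a/|t|)\,G(at/|t|)$. Since $\Theta$ is bounded, $G(t)\succeq cI$ on $\Theta-\theta_0$ for a constant $c>0$. By (S.3) and the minimizing property of $\hat\theta$,
$$
c|\hat t|\le|S(0)-S(\hat t)|\le2|S(0)|\quad\text{on }\Omega .
$$
Off $\Omega$, we use $|\hat t|\le\operatorname{diam}\Theta$. Lemma 2(a) now yields
$$
\|\hat t\|_p\lesssim r+\rho+\|\mathcal E^2\|_p. \tag{S.5}
$$
Both parts follow from Assumption 3 and Lemma 1(a), (b). ∎

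**Proof of Theorem 1 (iii).** We show that the bias is negligible, linearize, and apply Lemma 4.

**Step 1: Bias.** The condition on $s$ with $\varepsilon=1/10$ gives $s^{-5/(8\alpha d)}=o(r)$. Since $5/8<2/3$, Lemma 1(b) gives $\rho=o(r/\log^{d/2}s)$. In particular, $\hat t=O_p(r)$ by (S.5).

**Step 2: Linearization.** We first check that $S(\hat t)=0$ with probability tending to one when $\theta_0$ is interior. Take a small fixed ball about $0$ inside $\Theta-\theta_0$. Since $S(0)=o_p(1)$, with probability tending to one
$$
t^\top S(t)\le|t||S(0)|-c|t|^2<0
$$
on its boundary. As $-S$ is the gradient of the weighted Huber loss, that loss attains its minimum over the ball in the interior. Hence $S$ has a zero there, and $S(\hat t)=0$.

Now (S.3) reads $M_n\hat t=S(0)+\{M_n-G(\hat t)\}\hat t$. Lemma 2(b), with $a$ an arbitrarily large multiple of $r$, gives $G(\hat t)-M_n=O_p(r+\mathcal E)$. Together with Lemma 2(a), this yields
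$$
\hat\theta-\theta_0=M_n^{-1}\mathbb F\{\phi(\epsilon)\eta\}+O_p(r^2+\rho+\mathcal E^2). \tag{S.6}
$$

**Step 3: Normal limit.** Let $\xi=b^\top M_n^{-1}\phi(\epsilon)\eta$. Given $X$, it is centered and has a bounded fourth moment. Continuity of $M$ and $\rho\to0$ give $M_n\to M(x)$. The hypothesis on $b$, continuity of $\Sigma$ and compactness of the cube then bound $E(\xi^2\mid X)$ away from zero for large $n$.

Lemma 4 gives (1) and, under (2), $\mathbb F\xi/\sigma_n\to_dN(0,1)$. The remainder in (S.6) is $o_p(\sigma_n)$ by Step 1, (1) and (2). ∎

### S.2.3 Auxiliary lemmas

For a statistic $H$ of one tree, let $U_H$ be its conditional mean given $Z_1,\dots,Z_n$. This is a U-statistic of order $s$.

**Lemma 3.** *For $q\ge2$, $\|U_H-EH\|_q\lesssim r\|H\|_q$. Moreover, (S.2) holds.*

*Proof.* By the Marcinkiewicz–Zygmund inequality, the mean $\bar y$ of $N$ independent copies of a centered variable $y$ satisfies
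$$
\|\bar y\|_q\le C_qN^{-1/2}\|y\|_q. \tag{S.7}
$$
The statistic $U_H$ is an average, over permutations of the sample, of means over $\lfloor n/s\rfloor$ disjoint blocks (Hoeffding, 1963). The blocks are independent, so (S.7) gives the first claim.

Now take $H=\sum_iw_ig(Z_i)$, for which Jensen's inequality gives $E|H|^q\le Q|g|^q$. Given the data, $\mathbb Fg$ is a mean of $B$ independent copies of $H$. Applying (S.7) conditionally gives $\|\mathbb Fg-U_H\|_q\lesssim B^{-1/2}\|H\|_q$. Since $B^{-1/2}\lesssim r$, (S.2) follows. ∎

**Lemma 4.** *Let $\xi=\xi_n(Z)$ satisfy $E(\xi\mid X)=0$, $E(\xi^2\mid X)\ge c>0$ and $E(\xi^4\mid X)\le C$. Put $H=\sum_iw_i\xi_i$ and*
$$
\sigma_n^2=\frac{E(K^2\xi^2)}n+\frac{EH^2}B. \tag{S.8}
$$
*Then (1) holds. If $r^2=o(\sigma_n)$, then $\mathbb F\xi/\sigma_n\to_dN(0,1)$.*

*Proof.* **Step 1: Size of the variance.** Given $\omega$, the covariates and the observations in $\mathcal J_1$, the weights are fixed and the $\xi_i$, $i\in\mathcal J_2$, are independent and centered. Hence $EH^2\asymp E\sum_iw_i^2\asymp1$. Also $s/\log^ds\lesssim EK^2\le s$. This proves (1).

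**Step 2: Projection.** Honesty gives $E(w_i\xi_i\mid Z_1)=0$ for $i\ne1$, so $E(H\mid Z_1)=K(X_1)\xi_1/s$. The linear part of $U_H$ is therefore $L=n^{-1}\sum_{i\le n}K(X_i)\xi_i$.

In the orthogonal decomposition of Hoeffding (1961), the part of order $j$ of a U-statistic has $\binom sj/\binom nj\le(s/n)^j$ times the variance of the corresponding part of its kernel. Summing over $j\ge2$ gives $\|U_H-L\|_2\le r^2\|H\|_2=o(\sigma_n)$.

**Step 3: Two sums of independent terms.** We use Lyapunov's bound: independent centered variables $y_j$ with total variance $\tau^2$ satisfy
$$
\big|Ee^{\mathrm it\sum y_j}-e^{-t^2\tau^2/2}\big|\le|t|^3\sum E|y_j|^3 .
$$
For $L/\sigma_n$, the third moments sum to $O(sEK^2/(n^2\sigma_n^3))=O(r^2/\sigma_n)\to0$.

Given the data, $(\mathbb F\xi-U_H)/\sigma_n$ is a sum of $B$ independent centered terms. The expected sum of their third moments is $O(B^{-2}\sigma_n^{-3})=O(B^{-1/2})\to0$. By Lemma 3 and $B\sigma_n^2\gtrsim1$, their total conditional variance is
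$$
\frac{U_{H^2}-U_H^2}{B\sigma_n^2}=\frac{EH^2}{B\sigma_n^2}+o_p(1).
$$
Since $L$ is a function of the data, conditioning and bounded convergence give
$$
Ee^{\mathrm it(L+\mathbb F\xi-U_H)/\sigma_n}=e^{-t^2EH^2/(2B\sigma_n^2)}\,Ee^{\mathrm itL/\sigma_n}+o(1)=e^{-t^2/2}+o(1).
$$
Step 2 completes the proof. ∎

**Remark (growing thresholds).** A fixed $\delta$ is what allows errors with infinite variance. The proof also covers $\delta=O(1/r)$ if the hypotheses hold uniformly in $n$ and $E(|\epsilon|^{2+\kappa}\mid X,W,T)\le C$ for some $\kappa\in(0,1]$. Two estimates change; the inequalities used are in Petrov (1995).

First, in Lemma 3 replace (S.7) by Rosenthal's bound $\|\bar y\|_q\lesssim N^{-1/2}\|y\|_2+N^{1/q-1}\|y\|_q$. For the conditional variance, its version for nonnegative variables gives $\|U_{H^2}\|_{q/2}\lesssim\|H\|_2^2+r^{2-4/q}\|H\|_q^2$. The right side of (S.2) becomes $r(Q|g|^2)^{1/2}+r^{2-2/q}(Q|g|^q)^{1/q}$. For $g=\phi(\epsilon+u)V$ this is still $O(r)$, because $Q|g|^q\lesssim\delta^{q-2}$.

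Second, in Lemma 4 use Lyapunov's bound with exponent $2+\kappa$. The two errors become $O\{(r^2/\sigma_n)^\kappa\}$ and $O(B^{-\kappa/2})$. The block argument and the von Bahr–Esseen inequality give $U_{H^2}-EH^2\to0$ in $L_{1+\kappa/2}$.

## S.3 Proof of Proposition 1

Take $d=2$, $x=0$, a scalar treatment, $\nu_0=\ell_0=0$, $\delta=10$ and $\Theta=[-3,3]$. Let $\eta$ and the coordinates of $W$ be random signs, and let $\epsilon$ be uniform on $[-1,1]$. All are independent of each other and of $X$. The residuals below stay in $[-\delta,\delta]$, so $\hat\theta$ is a weighted least squares estimate.

Let $m=s/2=2^D$, $n=\lceil s^{1.05}\rceil$ and $n_{\rm leaf}=1$. Each node picks its coordinate by a fair coin. A node with $2j$ points of $\mathcal J_2$ is cut at the $(j+1)$th smallest, which goes to the upper child. Specification 1 holds with $\pi=1$. The condition on $s$ in (iii) holds because $r\asymp s^{-0.025}$ and $1/(2\alpha d)>0.034$.

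**Proof of (a).** Let $X$ be uniform, $\theta_0(\cdot)=0$ and $B=n$. We first show that $EK^2=o(s)$. This variance reduction for median forests is known (Arnould et al., 2023), and the beta calculation is as in Duroux and Scornet (2016).

A cut among $2j$ points multiplies a side by a $\mathrm{Beta}(j+1,j)$ variable, with mean $\frac12\{1+1/(2j+1)\}$. The retained points are independent and uniform in the new cell. Given the coins, a side cut $k$ times therefore has mean length at most $e2^{-k}$.

Grow two trees on the same divided subsample with independent coins. Let $k$ and $k'$ count their cuts in the first coordinate. By Jensen's inequality, $EK^2/s$ is at most the probability that they select the same point. Fix $\lambda>0$. Outside an event of probability $4e/\lambda$, the intersection of their leaves lies in a box, determined by the coins, of area at most $\lambda^22^{-D-|k-k'|}$. Hence
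$$
EK^2/s\le4e/\lambda+\lambda^2E2^{-|k-k'|}.
$$
Since $|k-k'|\to\infty$ in probability and $\lambda$ is arbitrary, $EK^2=o(s)$. The decomposition in Lemma 4 then gives $\|\mathbb F(\epsilon\eta)\|_2\lesssim\sigma_n+r^2=o(r)$.

Choose $c_n>0$ with $\sigma_n+r^2\ll c_n^2\ll r$, and let $\hat\nu=\hat\ell=(c_n,0,\dots,0)^\top$. Assumption 3 holds. So does the tail bound assumed by Qiu et al., with sparsity one and $\log d_W\asymp c_n^2/r^2$. However,
$$
\hat\theta=\frac{\mathbb F\{(\epsilon-c_nW^{(1)})(\eta-c_nW^{(1)})\}}{\mathbb F\{(\eta-c_nW^{(1)})^2\}}=\frac{c_n^2+\mathbb F(\epsilon\eta)+O_p(c_nr)}{1+o(1)}=c_n^2\{1+o_p(1)\}.
$$
Thus $\Pr(\hat\theta>\theta_0)\to1$, which excludes a centered normal limit. ∎

**Proof of (b).** Let $\theta_0(X)=X^{(1)}$, $\hat h=0$ and $B=\lceil n/s\rceil$. Put $\lambda=2.5^{99\cdot20}$, and let $X$ have density proportional to $1+200\lambda I(x_2\le x_1^{99})$. By (S.2),
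$$
\hat\theta=\mathbb F(X^{(1)}+\epsilon\eta)=QX^{(1)}+O_p(r),\qquad E\hat\theta=QX^{(1)}.
$$
It suffices to show that $QX^{(1)}\gtrsim s^{-0.02}$.

Follow the cell $[0,u)\times[0,v)$ containing $x$ until it holds between $D^2$ and $2D^2$ points. Under (S.1), each of these cuts keeps between $0.4$ and $0.6$ of the probability mass. The ratio $y=v/u^{99}$ starts at $1$.

The density is nondecreasing in $x_1$, so a cut in that coordinate multiplies $y$ by at most $2.5^{99}$. If $y\le\lambda$, at least two thirds of the cell's mass lies below height $u^{99}$. A cut in the second coordinate then restores $y\le1$.

With probability at least $(1-2^{-10})^{\lceil D/10\rceil}\gtrsim m^{-0.001}$, independently of the data, each successive block of ten coins selects the second coordinate at least once. On this event and (S.1), $y\le\lambda$ throughout. The last cell followed has $uv\asymp D^2/m$, so $u^{100}=uv/y$ gives $u\gtrsim m^{-0.01}$.

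Finally, a union bound shows that, with probability $1-O(1/D)$, every point of $\mathcal J_2$ satisfies $X^{(1)}X^{(2)}\ge1/(mD^2)$. The point in the leaf then has $X^{(1)}\ge1/(mD^2v)\gtrsim u/D^4$. Consequently
$$
QX^{(1)}\gtrsim m^{-0.011}D^{-4}\gtrsim s^{-0.02}.
$$
This exceeds the original $L_p$ bound, which is $O(s^{-0.025}\sqrt{\log s})$, and again forces $\Pr(\hat\theta>\theta_0)\to1$. ∎
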